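\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\step}[1]{\par\noindent\textbf{Step #1}\ }

\title{Optimal Separation Complexity of Distributionally Robust Optimization using the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Mehrotra reformulated Wasserstein-robust optimization as a semi-infinite program with one separation problem per sample. They proved that an exchange method reaches any accuracy $\eps$ in finitely many steps, even for a nonconvex loss. We determine, up to logarithmic factors and for every sample size $m$, how many separation problems must be solved when the loss is Lipschitz and has $p$ nonconvex and $q$ convex decision variables. For fixed $p\ge2$ and $q$, the answer is $\eps^{-p}$ if $q\le 2p-2$, it is $\eps^{-p}\min\{m^{1/2},\eps^{-1/4}\}$ if $q=2p-1$, and it is $\eps^{-p}\min\{m,\eps^{-q/(2p+q)}\}$ if $q\ge2p$. A randomized decomposition algorithm attains these bounds. Every deterministic method, including the exchange method, needs $\Omega(m\eps^{-p})$ separation problems.
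\end{abstract}

\section{Introduction}
The subject of this paper is the Wasserstein-robust optimization problem
\begin{equation}\tag{WRO}\label{WRO}
\min_{\theta\in\Theta}R(\theta),\qquad R(\theta):=\sup_{P:\ \mathcal W(P,P_0)\le r_0}\mathbb E_P[h(\theta,\xi)].
\end{equation}
Here $P_0$ is the empirical distribution of samples $\xi^1,\dots,\xi^m$ from a support set $\Xi$ with metric $d$. The distance $\mathcal W(P,P_0)$ is the least expected value of $d$ over all couplings of $P$ and $P_0$.

Luo and Mehrotra \cite{LM} showed that \eqref{WRO} is equivalent to a semi-infinite program whose constraints split over the samples. The constraints of sample $i$ are checked by solving
\begin{equation}\tag{Sep-$i$}\label{Sep}
\max_{s\in\Xi}\ h(\theta,s)-\lambda\,d(s,\xi^i),
\end{equation}
where $\lambda\ge0$ is the multiplier of the Wasserstein constraint. Given an oracle for \eqref{Sep}, their exchange method finds an $\eps$-optimal decision in finitely many steps \cite[Theorem 4.2]{LM}. For convex losses, their cutting-surface method converges linearly between consecutive feasibility cuts \cite[Theorem 4.4]{LM}.

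Each oracle call is itself a global optimization problem, so we ask how many calls are needed. To cover both of their cases and those in between, we write $\theta=(u,y)\in[0,1]^p\times[0,1]^q$ and assume convexity in $y$ only.

\subsection*{Contributions and organization of this paper}
Let $\rho=\min\{p,q/2\}$, and define
\begin{equation}\label{Gamma}
N(\tau,t)=\tau^{-p}\min\{(\tau/t)^{\rho},\,\tau^{-q/2}\},\qquad
\Gamma(m,\eps)=\max_{\eps\le t\le\tau\le1}N(\tau,t)\min\Big\{m,\frac{\tau t}{\eps^2}\Big\}.
\end{equation}
Throughout, $p$ and $q$ are fixed and $\eps$ is sufficiently small. The symbols $\tO$ and $\tOm$ hide powers of $\log(1/\eps)$. All implied constants and powers depend only on $p$ and $q$.

\begin{enumerate}
\item In Section~\ref{sec:alg} we give a randomized algorithm that solves \eqref{WRO} to global accuracy $\eps$ with $\tO(\Gamma(m,\eps))$ calls to an inexact oracle (Theorem~\ref{thm:upper}). The bound does not depend on $r_0$ or on the dimension of $\Xi$. The analysis uses the geometry of the near-optimal set, developed in Section~\ref{sec:reform}.

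\item In Section~\ref{sec:lower} we prove that every randomized algorithm needs $\tOm(\Gamma(m,\eps))$ calls, even to an exact oracle (Theorem~\ref{thm:lower}). For $p\ge2$ the optimal count is
\begin{equation}\label{explicit}
\Gamma(m,\eps)=\eps^{-p}\cdot
\begin{cases}
1,& q\le 2p-2,\\
\min\{m^{1/2},\eps^{-1/4}\},& q=2p-1,\\
\min\{m,\eps^{-q/(2p+q)}\},& q\ge 2p.
\end{cases}
\end{equation}
In the first regime, any number of samples costs as much as one sample, up to logarithms. For $p\le1$ we have $\sup_m\Gamma(m,\eps)=\eps^{-2}$.

\item For $p\ge1$ we prove that deterministic algorithms need $\Omega(m\eps^{-p})$ calls. Thus our algorithm improves on the exchange method, and on every deterministic variant of it, by a factor of up to $\tOm(m)$.
\end{enumerate}

\section{Literature Review}

\subsection{Wasserstein-robust optimization}
Strong duality is now known far beyond compact supports \cite{BM,GK,ZYG}, and we use it as a starting point. Losses that are piecewise concave in $s$ admit finite convex reformulations \cite{EK}. When such losses are also convex in $\theta$, Chen, Fattahi and Shafiee \cite{CFS} give an oracle-based method with $O(\eps^{-2})$ iterations. For smooth nonconvex losses, Sinha, Namkoong and Duchi \cite{SND} find stationary points of a penalized problem. These results do not address the cost of global optimality for nonconvex losses.

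\subsection{Semi-infinite programming}
Exchange methods go back at least to Blankenship and Falk \cite{BF}. Packing arguments bound their iterations by a quantity exponential in a dimension \cite{MB,LM}, and exponential behavior does occur \cite{TJK}. Rates for convex programs are given in \cite{MP,OC}. For $p=0$ our bound is $\tO(\min\{m,\eps^{-2}\})$. This already follows from subsampling and classical cutting-plane methods \cite{NY}, so our contribution concerns $p\ge1$.

\subsection{Sampling methods}
Known tools give two benchmarks. The first places a grid on the nonconvex variables, as in \cite{Vav}, and solves each convex slice. It uses $\tO(\eps^{-p}\min\{m,\eps^{-2}\})$ calls. The second approximates the entire dual objective by multilevel Monte Carlo integration, due to Heinrich and Sindambiwe \cite{HS} (see also \cite{Giles}). This is the earlier technique closest to ours. Combined with Dudley's approximation of convex sets \cite{Dud}, it leads to the exponent $\max\{2,p+(q+1)/2\}$. For $p=q=4$ and large $m$, the two benchmarks give $\eps^{-6}$ and $\eps^{-6.5}$, whereas \eqref{explicit} gives $\eps^{-4}$. We know of no earlier matching bounds for \eqref{WRO} with $p\ge 1$.

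Besides the multilevel idea, we use the economical coverings of Arya, da Fonseca and Mount \cite{AFM}, the part metric of a convex set \cite{BB}, and shallow-cut rounding \cite{GLS}. The lower bound combines the best-arm argument of \cite{MT} with convex losses built from random sets of disjoint caps. Feldman \cite{Fel} used such losses for a different purpose.

\section{Reformulation and Geometry of the Near-optimal Set}\label{sec:reform}
We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $U=[0,1]^p$, which is a single point if $p=0$. The constants in the following assumption can be normalized by rescaling. Lipschitz continuity in $\theta$ is a quantitative form of the continuity assumed in \cite{LM}.

\begin{assumption}\label{ass}
The set $\Xi$ is a compact subset of a finite-dimensional space, $d\le1$ is a continuous metric on it, and $0<r_0\le1$. We have $\Theta=U\times[0,1]^q$ with $p+q\ge1$. The loss $h:\Theta\times\Xi\to[0,1]$ is convex in $y$ and satisfies $|h(\theta,s)-h(\theta',s')|\le\|\theta-\theta'\|+d(s,s')$.
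\end{assumption}

\begin{definition}
A separation oracle is a fixed map that receives $(i,\theta,\lambda)$ and a tolerance $H>0$, and returns an $H$-optimal solution $s$ of \eqref{Sep}. An algorithm knows the samples, and learns about the rest of $\Xi$ only through the oracle. For each sample or returned point $s$, it may use the whole function $h(\cdot,s)$ and the distances from $s$ to the samples. Its cost is the number of oracle calls.
\end{definition}

Put $n=q+1$, $x=(y,\lambda)\in X:=[0,1]^n$ and $z=(u,x)$. Define
\[
f_i(z)=\frac12\Big(r_0\lambda+\max_{s\in\Xi}\{h(u,y,s)-\lambda d(s,\xi^i)\}\Big),\qquad
F=\frac1m\sum_{i=1}^m f_i,\qquad F^*=\min_{U\times X}F .
\]

\begin{proposition}\label{prop:reform}
We have $R(u,y)=2\min_{\lambda\in[0,1]}F(u,y,\lambda)$. Each $f_i$ has values in $[0,1]$, is convex in $x$, and is $1$-Lipschitz in $u$ and in $x$. One call at $z=(u,x)$ with tolerance $H$ yields an affine function $\ell\le f_i(u,\cdot)$ on $X$ with $\ell(x)\ge f_i(z)-H$.
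\end{proposition}
\begin{proof}
By \cite[Theorems 3.6 and 3.7]{LM} (see also \cite{GK}), $R(\theta)$ is the minimum of $r_0\lambda+\frac1m\sum_i v_i$ subject to $\lambda\ge0$ and $v_i\ge h(\theta,s)-\lambda d(s,\xi^i)$ for all $s$ and $i$. Eliminate the $v_i$. For $\lambda\ge1$ the point $s=\xi^i$ solves \eqref{Sep}, so we may take $\lambda\le1$. The other claims hold because $f_i$ is the maximum over $s$ of $\frac12(h(u,y,s)+\lambda(r_0-d(s,\xi^i)))$. For $\ell$, linearize this function in $x$ for the returned $s$.
\end{proof}

By Lemma~\ref{lem:Gamma} in the appendix, dividing $\eps$ by a power of $\log(1/\eps)$ changes $\Gamma$ by a factor $\tO(1)$. For the upper bound it therefore suffices to take $\eps=2^{-L}$ and find $z$ with $F(z)\le F^*+O(L\eps)$. We search in $U\times X_0$, where $X_0=[\eps,1-\eps]^n$. This raises the minimum by at most $\eps$.

Let $t_k=2^{-k}$. The \emph{cells of level $k$} are the $t_k^{-p}$ dyadic subcubes of $U$ of side $t_k$, with boundaries assigned so that they form nested partitions. For a cell $v$ of level $k$, define the closed convex set
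\[
K_v=\{x\in X:\ F(u,x)\le F^*+4t_k\ \text{for all }u\in v\}.
\]
If $v'$ is a child of $v$, then $K_{v'}\subseteq K_v$, because $4t_{k+1}+t_k\le4t_k$.

\begin{definition}
A set $Z\subseteq U\times X_0$ is \emph{$t$-good} if $F\le F^*+t$ on $Z$. For $0<a\le1$, a set $A\subseteq U\times X_0$ is a \emph{$(k,a)$-cluster} if $A\subseteq v\times K_v$ for a cell $v$ of level $k$, and $\ell(x)\le e^a\ell(x')$ for all $(u,x),(u',x')\in A$ and all affine functions $\ell$ that are nonnegative on $K_v$.
\end{definition}

Subsets of clusters are clusters. If $x,x',x''$ are the $x$-coordinates of three points of a $(k,a)$-cluster, then
\begin{equation}\label{room}
x+\frac{x'-x''}{3a}\in K_v .
\end{equation}
Indeed, $e^a-e^{-a}\le3a$, so every affine function that is nonnegative on $K_v$ is nonnegative at this point.

Many clusters may be needed near the boundary of $K_v$. We therefore move points slightly inward. Let $Z$ be $t_\nu$-good, with $\nu\le L$. For a cell $v$ of level $k\le\nu$, let $C_v$ be the closed convex hull of $\{x:(u,x)\in Z,\ u\in v\}$. We ignore cells for which it is empty. Let $c_v$ be the centroid of $C_v$ in its affine hull. Lipschitz continuity and convexity give
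\begin{equation}\label{hull}
F\le F^*+2t_k\quad\text{on }v\times C_v .
\end{equation}
Now let $v$ have level $l\le\nu$ and ancestors $v_0\supseteq\dots\supseteq v_l=v$. For $\eps/2\le t\le t_l$ define
\[
T_{v,t}(x)=x+\sum_{k=0}^{l}\beta_k(c_{v_k}-x),\quad \beta_k=\frac{t}{(2L+2)t_k},\qquad
Z_{l,t}=\bigcup_{v\text{ of level }l}v\times T_{v,t}(C_v).
\]
We have $\sum_k\beta_k\le1/2$ and $\sum_k2t_k\beta_k\le t$. Hence \eqref{hull} and convexity imply
\begin{equation}\label{loss}
F(u,T_{v,t}(x))\le F(u,x)+t\qquad(u\in v,\ x\in C_v).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $Z$ be $t_\nu$-good, and let $k\le l\le\nu\le L$, $\eps/2\le t\le t_l$ and $0<a\le1$.
\begin{enumerate}
\item[(a)] $Z$ has a partition into $\tO(a^{-n}t_k^{-p-q/2})$ $(k,a)$-clusters.
\item[(b)] $Z_{l,t}$ has a partition into $\tO\big(a^{-n}t_k^{-p}\min\{t_k/t,\,1/t_k\}^{q/2}\big)$ $(k,a)$-clusters.
\end{enumerate}
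Both partitions can be constructed from $Z$ without oracle calls.
\end{lemma}
\begin{proof}
We treat each of the $t_k^{-p}$ cells $v$ of level $k$ separately. Call $D\subseteq X_0$ \emph{padded} if there is an origin-symmetric compact convex set $Q$ with $D-D\subseteq2Q$ and $D+Q\subseteq K_v$. By a volume argument in the span of $Q$, such a set splits into $O(a^{-n})$ parts whose differences lie in $aQ$. For $x,x'$ in one part we have $x-(x'-x)/a\in K_v$. Thus $\ell(x')\le(1+a)\ell(x)$ whenever $\ell\ge0$ on $K_v$. So $v\times D$ is a union of $O(a^{-n})$ clusters, and it suffices to count padded sets.

First let $K\subseteq X_0$ be compact and convex, with $F\le F^*+3t_k$ on $v\times K$. Apply Theorem~\ref{thm:AFM} and the remark after it with $\beta=t_k$. This covers $K$ by $\tO(t_k^{-q/2})$ sets $x_0+Q$ such that $x_0+2Q$ lies within distance $t_k$ of $K$. Hence $(x_0+2Q)\cap X\subseteq K_v$.

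Divide $[\eps,1-\eps]$ into $O(L)$ intervals, each no longer than its distance to $\{0,1\}$. Their products are $O(L^n)$ boxes $B$ with $B+(B-B)\subseteq X$. Each set $(x_0+Q)\cap B$ is padded by $Q\cap(B-B)$. So $K$ is covered by $\tO(t_k^{-q/2})$ padded sets. Taking $K=C_v$ proves (a).

For (b), let $v_0,\dots,v_k=v$ be the ancestors of $v$, and put
\[
b=\sum_{j<k}\beta_j,\qquad \widetilde C=(1-b)C_v+\sum_{j<k}\beta_jc_{v_j}.
\]
By \eqref{hull}, $F\le F^*+3t_k$ on $v\times\widetilde C$. Let $\tilde c$ be the centroid of $\widetilde C$. Take a descendant $v'$ of $v$ of level $l$, and $x\in C_{v'}$. The point $x$ and the centroids of the cells between $v$ and $v'$ all lie in $C_v$. Therefore $T_{v',t}(x)-\tilde c\in(1-b-\beta_k)(C_v-c_v)$, and so
\[
T_{v',t}(x)\in K:=\tilde c+(1-\beta_k)(\widetilde C-\tilde c).
\]
The preceding argument covers $K$ by $\tO(t_k^{-q/2})$ padded sets. Alternatively, apply Theorem~\ref{thm:AFM} to $K$ with $\beta=\beta_k$. This gives $\tO((t_k/t)^{q/2})$ sets $x_0+Q$ with $x_0+2Q\subseteq\widetilde C\subseteq K_v$, and these are padded. We use the smaller cover.
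\end{proof}

\section{Algorithms for the (WRO) Reformulation}\label{sec:alg}
On a cluster, the average $F$ of the convex functions $f_i(u,\cdot)$ is almost constant. Most of these functions must then be almost affine there, so one cut serves the whole cluster. We first turn this observation into a procedure for one sample, then into an estimator of $F$, and finally into an algorithm for \eqref{WRO}.

\subsection{A cutting procedure for one sample}
The following rounding lemma is proved in the appendix.

\begin{lemma}\label{lem:round}
Let $z=(u,x)\in U\times X_0$ and $0<H\le1$, and put
\[
S_i(z,H)=\{w:\ x\pm w\in X,\ \ f_i(u,x+w)+f_i(u,x-w)\le2f_i(z)+H\}.
\]
With $O(\log(1/(\eps H)))$ calls one can find an affine function $\ell$ and an ellipsoid $E\supseteq S_i(z,H)$ centered at $0$, such that $x+E/(2n)\subseteq X$ and $0\le f_i(u,\cdot)-\ell\le5H$ on this set.
\end{lemma}

\begin{algorithm}[ht]
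\caption{Approximation of $f_i$ on a finite ordered set $W\subseteq U\times X_0$ with tolerance $H$.}\label{alg:one}
\step{1} Select the first point $z=(u,x)\in W$ that has no value. If there is none, stop.
\step{2} Compute $\ell$ and $E$ at $z$ by Lemma~\ref{lem:round}.
\step{3} Give the value $\ell(x')$ to every $(u',x')\in W$ that has no value and satisfies $\|u'-u\|\le H$ and $x'-x\in E/(2n)$. Go to Step 1.
\end{algorithm}

Every value assigned by Algorithm~\ref{alg:one} is within $6H$ of $f_i$. The algorithm does not use clusters, but they bound its cost. Put $a_*=1/(24n^2(L+1))$.

\begin{lemma}\label{lem:one}
Let $l\le L$. Suppose that for each $k\le l$ the set $W$ has a partition into at most $N_k$ $(k,a_*)$-clusters, and put $N_{l+1}=|W|$. Then the number of points selected by Algorithm~\ref{alg:one}, averaged over $i\in[m]$, is
\[
O\Big(\sum_{k=0}^{l+1}N_k\min\{1,t_k/H\}\Big).
\]
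\end{lemma}
\begin{proof}
We first make the partitions nested. Choose a representative in each part of level $l$. For $k=l-1,\dots,0$, merge the parts of level $k+1$ whose representatives lie in the same given cluster of level $k$, and keep one of these representatives. This leaves at most $N_k$ parts at level $k$. Each point is joined to its representative by at most $L+1$ steps inside given clusters. Since the sets $K_v$ are nested, each new part is a $(k,1/(12n^2))$-cluster.

Fix a part $A$ of level $k$ and a point $(u_0,x_0)\in A$. Let $Q$ be the convex hull of the differences of the $x$-coordinates in $A$. By \eqref{room}, $x_0+4n^2Q\subseteq K_v$. Choose a basis $e_1,\dots,e_{n'}\in Q$ of the span of $Q$ with the largest absolute determinant. Then $\Pi=\{\sum_j\mu_je_j:|\mu_j|\le1\}$ satisfies $Q\subseteq\Pi\subseteq nQ$. Summing over the vertices $w$ of $4n\Pi$, put
\[
D_i=\sum_w\big(f_i(u_0,x_0+w)-f_i(u_0,x_0)\big).
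\]
Since $x_0+4n\Pi\subseteq K_v$, the average of $D_i$ over $i$ is at most $2^{n+2}t_k$.

Subtract from $f_i(u_0,\cdot)$ a supporting affine function at $x_0$. The remainder is convex and nonnegative, and its values at the vertices of $x_0+4n\Pi$ sum to $D_i$. Hence it lies in $[0,D_i]$ on $x_0+4n\Pi$.

For $(u,x),(u',x')\in A$, put $w=2n(x'-x)$. Both points $x\pm w$ lie in $x_0+4n\Pi$, so
\[
f_i(u,x+w)+f_i(u,x-w)-2f_i(u,x)\le2D_i+4t_k .
\]
Call $A$ \emph{flat} for $i$ if $2D_i+4t_k\le H$. In that case $w\in S_i((u,x),H)$ and $\|u-u'\|\le H$. Thus once a point of $A$ is selected, all of $A$ has a value. By Markov's inequality, $A$ fails to be flat for a fraction $O(t_k/H)$ of the indices.

Regard the singletons as flat parts of level $l+1$. Every point lies in a flat part that has level $0$ or whose parent is not flat. At most one point is selected from each such part. Averaging the number of these parts over $i$ gives the bound.
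\end{proof}

\subsection{A multilevel estimator of the robust objective}
The estimator has two sets of levels: the scale $t_l$ of the decision and the tolerance $H$ of the cuts.

\begin{proposition}\label{prop:est}
Let $W$ be $t_\nu$-good, with $\nu\le L$ and $|W|=\tO(\eps^{-p})$. Suppose that for each $k\le\nu$ it has a partition into $\tO(N(t_k,\eps))$ $(k,a_*)$-clusters. Let $0<\eta\le1$ with $1/\eta=\tO(1)$. Then $F$ can be estimated within $\eta t_\nu$ at all points of $W$, with probability at least $1-\eps$, using $\tO(\Gamma(m,\eps))$ calls in expectation.
\end{proposition}
\begin{proof}
\emph{Interpolation.} Form $C_v$ and $T_{v,t}$ from $Z=W$. For each cell $v$ of level $l\le\nu$, fix $u_v\in v$ and a simplex of maximum volume in $C_v$, with volume measured in the affine hull. Let $x_j$ be its vertices. By maximality, the barycentric coordinates satisfy $|\mu_j(x)|\le1$ on $C_v$. For $z=(u,x)\in W$ with $u\in v$, define
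\[
I_lf_i(z)=\sum_j\mu_j(x)\Big[2f_i\big(u_v,T_{v,t_l/2}(x_j)\big)-f_i\big(u_v,T_{v,t_l}(x_j)\big)\Big].
\]
This rule is exact for affine functions of $x$, because $2T_{v,t_l/2}-T_{v,t_l}$ is the identity.

Let $W_l$ be the set of all nodes used at level $l$. It has $O(t_l^{-p})$ points. By this bound and Lemma~\ref{lem:cover}(b), for each $k\le l$ it has a partition into $\tO(N(t_k,t_l))$ $(k,a_*)$-clusters. Put $W_{\nu+1}=W$, $I_{\nu+1}f_i=f_i$, $W_{-1}=\emptyset$ and $I_{-1}f_i=0$. Then
\[
f_i(z)=\sum_{l=0}^{\nu+1}\delta_{i,l}(z),\qquad \delta_{i,l}=I_lf_i-I_{l-1}f_i .
\]

\emph{Size of the increments.} Let $\mathbb E_i$ denote the average over $i\in[m]$. We claim that
\begin{equation}\label{small}
\mathbb E_i|\delta_{i,l}(z)|=O(t_l).
\end{equation}
The increment combines $O(1)$ values of $f_i$ with coefficients $O(1)$, which settles $l=0$. For $l\ge1$, the $u$-coordinates of its nodes lie in one cell $v$ of level $l-1$. Replacing them all by $u_v$ changes the increment by $O(t_l)$. The resulting combination vanishes on affine functions.

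Let $\bar x$ be the mean of the $x$-coordinates $x'_j$ of these nodes. Subtracting a supporting affine function at $\bar x$ shows that the combination is at most $O(1)\sum_j(f_i(u_v,x_j')-f_i(u_v,\bar x))$ in absolute value. By \eqref{hull} and \eqref{loss}, $F(u_v,x'_j)\le F^*+O(t_l)$, while $F(u_v,\bar x)\ge F^*$. This proves \eqref{small}.

\emph{Estimation.} Fix $l$. It suffices to estimate $\mathbb E_i\delta_{i,l}(z)$ within $\zeta=\eta t_\nu/(\nu+2)$ for all $z\in W$. Run Algorithm~\ref{alg:one} on $W_l$ and on $W_{l-1}$ with tolerance $H_j=2^{-j}$. For every $z\in W$, this gives an interval of length $O(H_j)$ that contains $\delta_{i,l}(z)$. Let $\Delta_j(i,z)$ be the point of this interval closest to zero. It is a deterministic function of $i$, and
\[
|\Delta_j|\le|\delta_{i,l}|,\qquad |\Delta_j-\delta_{i,l}|=O(H_j).
\]
Let $J=O(L)$ be the first index at which the second bound is at most $\zeta/2$. Put $Y_j=\Delta_j-\Delta_{j-1}$ for $0\le j\le J$, with $\Delta_{-1}=0$. Then $|Y_j|=O(H_j)$ and $|Y_j|\le2|\delta_{i,l}|$. Hence \eqref{small} gives
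\[
\mathbb E_iY_j^2=O(t_lH_j).
\]
By Bernstein's inequality, $M_j=\tO(t_lH_j/t_\nu^2)$ independent uniform indices estimate $\mathbb E_iY_j$ within $\zeta/(2J+2)$. We may make the total failure probability over all $z,l,j$ at most $\eps$. Here we used $t_l\ge\zeta$ and $H_j=\tOm(t_\nu)$. The same indices serve all $z\in W$. If $M_j\ge m$, we use every index once instead. Summing over $j$ gives the required estimate.

\emph{Cost.} Consider one set $W_l$ or $W_{l-1}$, with cluster counts $N_k$. By Lemmas~\ref{lem:round} and~\ref{lem:one}, its expected cost for the pair $(l,j)$ is
\[
\tO\Big(\min\{m,M_j\}\sum_kN_k\min\{1,t_k/H_j\}\Big)
=\tO\Big(\sum_kN_k\min\{m,\ t_kt_l/t_\nu^2\}\Big).
\]
For a node set $W_{l'}$ with $l'\in\{l-1,l\}$ and $l'\le\nu$, the term $k\le l'$ is
\[
\tO\big(N(t_k,t_{l'})\min\{m,t_kt_{l'}/\eps^2\}\big)=\tO(\Gamma).
\]
The singleton term has the same bound, because $|W_{l'}|=O(N(t_{l'},t_{l'}))$.

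The set $W$ itself occurs only for $l=\nu+1$. Its term $k\le\nu$ is $\tO(N(t_k,\eps)\min\{m,t_k/\eps\})$, and its singleton term is $\tO(|W|)=\tO(N(\eps,\eps))$. Both are $\tO(\Gamma)$, as is seen by taking $t=\eps$ in \eqref{Gamma}. There are $O(L^3)$ terms in all.
\end{proof}

\subsection{Decomposition algorithms for the (WRO) model}
When $q<2p$, we can afford to track the near-optimal set explicitly (Algorithm~\ref{alg:few}). When $q\ge2p$, we instead search each convex slice (Algorithm~\ref{alg:many}).

The search uses \emph{nested trisection}. To minimize over one coordinate, compare the estimated values at the two trisection points of the current interval, and discard the outer third next to the larger estimate. After $O(L)$ steps the interval has length at most $\eps^2$. We then evaluate and return one of its points. Each value is obtained by recursively minimizing over the remaining coordinates. The search has a fixed number $O(L^n)$ of probes, and returns one probe together with its estimate.

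\begin{algorithm}[ht]
\caption{A decomposition algorithm for $q<2p$.}\label{alg:few}
\step{1} Set $Z\gets U\times X_0$ and $\nu\gets0$.
\step{2} If $t_\nu<4(L+2)\eps$, return any point of $Z$.
\step{3} Partition $Z_{\nu,\eps}$ into $(\nu,1/768)$-clusters by Lemma~\ref{lem:cover}(b). Split each into $O(1)$ pieces of diameter at most $t_\nu/64$ in $u$. Let $W$ contain one point of each piece.
\step{4} Estimate $F$ on $W$ within $t_\nu/32$ by Proposition~\ref{prop:est}. Replace $Z$ by the union of the pieces whose estimates exceed the smallest one by at most $t_\nu/8$. Set $\nu\gets\nu+1$ and go to Step 2.
\end{algorithm}

\begin{algorithm}[ht]
\caption{A decomposition algorithm for $q\ge2p$, with $\eta=cL^{-n}$ for a small constant $c>0$.}\label{alg:many}
\step{1} Choose $z^\circ\in U\times X_0$ and set $\sigma\gets1$.
\step{2} If $\sigma<10\eps$, return $z^\circ$.
\step{3} For one $u$ in each cell of level $L$, run nested trisection on $F(u,\cdot)$ over $X_0$. Advance these searches together, and evaluate each batch of probes as follows.
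\begin{enumerate}
\item[(i)] Let $W$ consist of the batch and $z^\circ$. Set $\nu\gets0$.
\item[(ii)] Estimate $F$ on $W$ within $\eta t_\nu$ by Proposition~\ref{prop:est}. If $t_\nu<4\sigma$, the evaluation is complete.
\item[(iii)] Otherwise, remove from $W$ the points whose estimates exceed the smallest one by more than $t_\nu/8$; their estimates are final. Set $\nu\gets\nu+1$ and go to (ii).
\end{enumerate}
\step{4} Let $z^\circ$ be the returned point with the smallest estimate. Set $\sigma\gets\sigma/2$ and go to Step 2.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. For every $m\ge1$ there is a randomized algorithm that makes $\tO(\Gamma(m,\eps))$ oracle calls and, with probability at least $2/3$, returns $\theta\in\Theta$ with $R(\theta)\le\min_\Theta R+\eps$.
\end{theorem}
\begin{proof}
We show that, as long as all earlier estimates are accurate, each use of Proposition~\ref{prop:est} meets its hypotheses. We also show that accurate estimates lead to an output with $F\le F^*+O(L\eps)$.

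\emph{The case $q<2p$.} We claim that at Step 2 of Algorithm~\ref{alg:few}, the set $Z$ is $t_\nu$-good and $\inf_ZF\le F^*+(\nu+1)\eps$. This holds for $\nu=0$.

Assume the claim for $\nu$. By \eqref{hull} and \eqref{loss}, $W$ is $3t_\nu$-good. It is therefore $t_{\nu'}$-good for $\nu'=\max\{0,\nu-2\}$. Moreover,
\[
|W|=\tO\big(t_\nu^{-p}(t_\nu/\eps)^{q/2}\big)=\tO(\eps^{-p}).
\]
Lemma~\ref{lem:cover}(b) supplies the required partitions of $W\subseteq Z_{\nu,\eps}$. So Proposition~\ref{prop:est} applies at level $\nu'$.

For two points of a $(\nu,a)$-cluster, \eqref{room} gives $x+(x-x')/(3a)\in K_v$. Convexity then yields $F(u,x)-F(u,x')\le12at_\nu$. Thus $F$ varies by at most $t_\nu/32$ on each piece, and the estimate of a piece is within $t_\nu/16$ of all its values.

By \eqref{loss}, $I:=\inf_{Z_{\nu,\eps}}F\le F^*+(\nu+2)\eps$. A piece with infimum $I$ is kept in Step 4. Every kept point satisfies $F\le I+t_\nu/4\le F^*+t_{\nu+1}$. This proves the claim, and with it the accuracy of the output.

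\emph{The case $q\ge2p$.} We claim that $F(z^\circ)\le F^*+\sigma$ at Step 2 of Algorithm~\ref{alg:many}. This holds for $\sigma=1$. Assume it for some $\sigma\ge10\eps$.

In Step 3, a minimizer of $F$ over $W$ is never removed. Hence the points that survive (iii) satisfy $F\le F^*+\sigma+t_\nu/4\le F^*+t_{\nu+1}$. So $W$ is always $t_\nu$-good. Since $|W|\le\eps^{-p}+1$, Lemma~\ref{lem:cover}(a) gives the cluster counts
\[
\tO\big(\min\{\eps^{-p},t_k^{-p-q/2}\}\big)=\tO(N(t_k,\eps)),
\]
and Proposition~\ref{prop:est} applies.

Put $g=F-F^*+\sigma\ge\sigma$. A point removed at level $\nu$ has $F-F^*>t_\nu/16$. A point that is never removed is estimated within $4\eta\sigma$. So every final estimate has error at most $16\eta g$. Comparing these estimates is the same as comparing estimates of $g$ with relative error $16\eta$.

Consider trisection of a convex $1$-Lipschitz function $\varphi\ge\sigma$, with a small relative error $\eta'\ge\eta$. Suppose that the third next to the probe $b$ is discarded, and let $b'$ be the other probe. Then $\varphi(b')\le(1+O(\eta'))\varphi(b)$. By convexity, on the discarded third,
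\[
\varphi\ge\varphi(b)-\max\{0,\varphi(b')-\varphi(b)\}\ge(1-O(\eta'))\varphi(b).
\]
Since $b$ is retained, each step raises the minimum by a factor $1+O(\eta')$. The final interval has length at most $\eps^2\le\eta'\sigma$. So the returned estimate approximates $\min\varphi$ with relative error $O(L\eta')$.

Partial minima of $g(u,\cdot)$ over coordinates of $X_0$ are convex, $1$-Lipschitz and at least $\sigma$. By induction on the coordinates, the total relative error is $O(L^n\eta)$. The minimum of $g$ over the searched slices is at most $\sigma+2\eps$. For $c$ small enough, the point chosen in Step 4 thus has $g\le\frac54(\sigma+2\eps)$. This gives $F-F^*\le\sigma/4+5\eps/2\le\sigma/2$, and proves the claim.

\emph{Cost.} Each algorithm uses Proposition~\ref{prop:est} $\tO(1)$ times. All estimates are therefore accurate with probability $1-\tO(\eps)$. The expected cost up to and including the first inaccurate use is $\tO(\Gamma)$. Stop the algorithm when it exceeds ten times this bound. By Markov's inequality, it succeeds with probability at least $2/3$. Proposition~\ref{prop:reform} and a logarithmic rescaling of $\eps$ complete the proof.
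\end{proof}

\section{Lower Bounds on the Number of Separation Problems}\label{sec:lower}
We first realize maxima of simple functions as instances of \eqref{WRO}. We then construct $\tOm(N(\tau,t))$ candidate solutions that have to be tested separately.

\subsection{Realization as a Wasserstein-robust model}
Let $G$ be a known finite family of functions $g(\theta,\lambda)=\psi_g(\theta)+b_g\lambda$. Assume that $\psi_g$ is $1$-Lipschitz and convex in $y$, and that $|\psi_g|,|b_g|\le1/100$. Given unknown nonempty subsets $G_1,\dots,G_m\subseteq G$, define
\begin{gather*}
\Xi=\{s_0,\xi^1,\dots,\xi^m\}\cup\{(i,g):i\in[m],\ g\in G_i\},\qquad r_0=\tfrac58,\\
h(\theta,s_0)=\tfrac12,\qquad h(\theta,\xi^i)=0,\qquad h(\theta,(i,g))=\tfrac9{20}+\psi_g(\theta).
\end{gather*}
Set $d(\xi^i,(i,g))=5/8-b_g$, and let all other distances between distinct points be $1$.

All nonzero distances lie in $[1/2,1]$, and $0\le h\le1/2$. Hence $d$ is a metric and $h$ is $1$-Lipschitz in $s$. The space with all $G_i=G$ embeds isometrically in a finite-dimensional space with the maximum norm, by mapping each point to its vector of distances. We use this one embedding for all choices of the $G_i$. Thus Assumption~\ref{ass} holds.

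In \eqref{Sep}, the points belonging to other samples are strictly worse than $s_0$. Therefore
\begin{equation}\label{realize}
2f_i=\max\Big\{\tfrac12-\tfrac38\lambda,\ \ \tfrac58\lambda,\ \ \tfrac9{20}+\max_{g\in G_i}g\Big\},
\end{equation}
and the third term is the largest when $1/4\le\lambda\le1/2$. We use the exact oracle that breaks ties in a fixed order.

\subsection{A family of hard instances}
\begin{lemma}\label{lem:points}
Let $p\ge1$ and $\eps\le t\le\tau\le1/8$. There are $A\ge2$ pairs $(u_j,c_j)\in U\times[0,1]^q$, with $A=\tOm(N(\tau,t))$ and $|c_j|^2\le1/4$, such that for $j\ne j'$:
\begin{enumerate}
\item[(a)] $\|u_j-u_{j'}\|\ge\max\{2t,\ (t/\tau)|c_j-c_{j'}|^2\}$;
\item[(b)] $\|u_j-u_{j'}\|>2\tau$ or $|c_j-c_{j'}|^2>4\tau$.
\end{enumerate}
Moreover, $(8\tau)^{-p}\le A\le t^{-p}$.
\end{lemma}
\begin{proof}
Take the grid of spacing $4\tau$ in $[0,1/2]^p$. It has at least $\max\{2,(8\tau)^{-p}\}$ points. If $q=0$, these points suffice. Otherwise let $K=36q$, and let $B$ be the largest positive integer with
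\[
2KtB\,2^{B/\rho}\le\tau,\qquad 4K\tau\,2^{2B/q}\le1 .
\]
Set $B=0$ if there is none. By maximality, $2^B=\tOm(\min\{(\tau/t)^\rho,\tau^{-q/2}\})$.

For each grid point $\bar u$ and each $\omega\in\{0,1\}^B$, take the pair
\[
u=\bar u+Kt\sum_{r=1}^B\omega_r\,r2^{r/\rho}\,e_{r\bmod p},\qquad
c=3\sqrt\tau\sum_{r=1}^B\omega_r\,2^{\lfloor(r-1)/q\rfloor}\,e_{r\bmod q},
\]
where the unit vectors are indexed by residues. Since $p/\rho\ge1$, all coordinates of $u-\bar u$ lie in $[0,\tau]$.

Consider two distinct strings whose highest differing position is $r$. Their vectors $c,c'$ are distinct points of $3\sqrt\tau\,\mathbb Z^q$, and
\[
9\tau\le|c-c'|^2\le K\tau2^{2r/q}\le K\tau2^{r/\rho}.
\]
Comparison with the zero string gives $|c|^2\le1/4$. If the two pairs share their grid point, then coordinate $r\bmod p$ gives
\[
\|u-u'\|\ge Kt2^{r/\rho}\Big(r-(r-1)\sum_{k\ge1}2^{-k}\Big)=Kt2^{r/\rho}.
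\]
If the grid points differ, then $\|u-u'\|\ge3\tau$, while $(t/\tau)|c-c'|^2\le\tau$. Both (a) and (b) follow. The bound $A\le t^{-p}$ follows from (a).
\end{proof}

For $c\in\mathbb R^q$, put $\ell_c(x)=\lambda-\frac14-2c^Ty+|c|^2$ and $x_c=(c,\frac14+|c|^2)$. Then
\begin{equation}\label{parab}
\ell_{c'}(x_c)=|c-c'|^2,\qquad \ell_{(c+c')/2}=\tfrac12(\ell_c+\ell_{c'})-\tfrac14|c-c'|^2 .
\end{equation}
Using the pairs of Lemma~\ref{lem:points}, define the known functions
\begin{align*}
\phi(u,x)&=2\min\big\{t,\min_j\|u-u_j\|\big\}+\max\Big\{0,\ \max_j\big[\tfrac t\tau\ell_{c_j}(x)-\|u-u_j\|\big]\Big\},\\
\chi_0(x)&=\max\Big\{0,\ \max_{j,j'}\big[-\ell_{(c_j+c_{j'})/2}(x)\big]\Big\},\\
\chi_j(u,x)&=\tau-\|u-u_j\|-\ell_{c_j}(x)\qquad(j\in[A]).
\end{align*}
Given an unknown matrix $(b_{ij})\in\{0,1\}^{m\times A}$ with column means $\pi_j$, let
\[
g_i=\phi+\max\big(\{\chi_0\}\cup\{\chi_j:b_{ij}=1\}\big).
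\]
Expanding the maxima writes $g_i$ as a maximum of finitely many functions. They are affine in $x$, and are bounded and Lipschitz with constants $O(1)$. After multiplication by a constant $\kappa=\kappa(p,q)\in(0,1)$, they form a set $G_i$ as in \eqref{realize}.

\begin{lemma}\label{lem:bits}
In this instance, the answer to a call is determined by at most one entry $b_{ij}$, whose position depends only on the call. Suppose further that $\pi_j\le t/\tau$ for all $j$, and that $\kappa\tau(\pi_j-\pi_{j^*})>\eps$ for all $j\ne j^*$. Then every $\eps$-optimal decision satisfies $\|u-u_{j^*}\|<t$, and so determines $j^*$.
\end{lemma}
\begin{proof}
Suppose that $\chi_j\ge\chi_0$ and $\chi_{j'}\ge\chi_0$ at a point $(u,x)$. Since $\chi_0\ge-\ell_{c_j}$, we get $\|u-u_j\|\le\tau$, and likewise for $j'$. Averaging the two inequalities and using \eqref{parab} gives $|c_j-c_{j'}|^2\le4\tau$. By Lemma~\ref{lem:points}(b), $j=j'$. So at most one unknown entry affects the maximizers of \eqref{Sep}.

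Let $\bar g=\frac1m\sum_ig_i$. If $\|u-u_j\|\ge t$ for all $j$, then $\bar g\ge2t$. If $\|u-u_j\|<t$, then $u_j$ is the nearest of the chosen points to $u$. In that case $\phi\ge\|u-u_j\|+(t/\tau)\max\{0,\ell_{c_j}\}$, and $\pi_j\le t/\tau$ gives
\[
\bar g\ge\phi+\pi_j\chi_j\ge\pi_j\tau .
\]
At $(u_j,x_{c_j})$, Lemma~\ref{lem:points}(a) and \eqref{parab} give $\phi=\chi_0=0$ and $\chi_j=\tau$. By the first paragraph, every other $\chi_{j'}$ is negative there. Thus $\bar g=\pi_j\tau$ at this point, whose $\lambda$-coordinate lies in $[1/4,1/2]$.

By \eqref{realize} and Proposition~\ref{prop:reform}, $\min R\le\frac9{20}+\kappa\tau\pi_{j^*}$. On the other hand, $R\ge\frac9{20}+\kappa\tau\min_{j\ne j^*}\pi_j$ whenever $\|u-u_{j^*}\|\ge t$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $m\ge1$. Consider algorithms that return an $\eps$-optimal decision for all instances with $m$ samples that satisfy Assumption~\ref{ass}. The following worst-case bounds hold even for an exact oracle.
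\begin{enumerate}
\item[(a)] A randomized algorithm with success probability at least $2/3$ needs $\tOm(\Gamma(m,\eps))$ calls.
\item[(b)] If $p\ge1$, a deterministic algorithm needs $\Omega(m\eps^{-p})$ calls.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the algorithm make at most $T$ calls. We first assume $p\ge1$.

For (b), take $t=\tau=4\eps/\kappa$, so that $A=\Omega(\eps^{-p})$. Run the algorithm on the all-ones matrix. If $T<m(A-1)/2$, then at least two columns have at most $m/2$ inspected entries. For one of them, say $j^*$, the output has $\|u-u_{j^*}\|\ge t$. Set the uninspected entries of this column to zero. The run is unchanged, but now $\pi_{j^*}\le1/2$. This contradicts Lemma~\ref{lem:bits}.

For (a), first use the same $t$ and $\tau$, with one uniformly random zero column and ones elsewhere. This column is identified with probability at most $(T+1)/A$. Hence $T=\Omega(\eps^{-p})$. Since $\Gamma\le m\eps^{-p}$, this proves (a) when $m\le\log^2(1/\eps)$.

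Now let $m>\log^2(1/\eps)$, and take a maximizer $(\tau,t)$ in \eqref{Gamma}. If necessary, decrease it within $\eps\le t\le\tau$ until $\tau t/\eps^2\le m/\log^2(1/\eps)$. This does not decrease $N$. Then move both numbers to the nearest points of $[16\eps/\kappa,1/8]$, which changes them by constant factors. By Lemma~\ref{lem:Gamma}(a),
\begin{equation}\label{choice}
N(\tau,t)\frac{\tau t}{\eps^2}=\tOm(\Gamma),\qquad \frac{\tau t}{\eps^2}=O\Big(\frac m{\log^2(1/\eps)}\Big).
\end{equation}

Put $\pi=t/(2\tau)$ and $\gamma=8\eps/(\kappa t)\le1/2$. Then $1/(\pi\gamma^2)$ is a constant multiple of $\tau t/\eps^2$. Under $\mathbb P_0$, let all entries be independent Bernoulli$(\pi)$ variables. Under $\mathbb P_j$, change the parameter of column $j$ to $\pi(1-\gamma)$.

By \eqref{choice} and Chernoff's bound, with probability at least $0.95$ all column means are within $\pi\gamma/4$ of their parameters. Under $\mathbb P_j$, Lemma~\ref{lem:bits} then applies with $j^*=j$, because $\kappa\tau\pi\gamma/2=2\eps$. So the algorithm identifies $j$ with probability at least $0.6$.

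The relative entropy of Bernoulli$(\pi)$ with respect to Bernoulli$(\pi(1-\gamma))$ is at most $4\pi\gamma^2$. Let $T_j$ be the number of inspected entries in column $j$. By the chain rule, the transcript under $\mathbb P_0$ has relative entropy at most $4\pi\gamma^2\mathbb E_0T_j$ with respect to the transcript under $\mathbb P_j$. Apply Pinsker's inequality, average over $j$, and use $\sum_jT_j\le T$. This gives
\[
0.6\le\frac1A+\sqrt{\frac{2\pi\gamma^2T}{A}} .
\]
Since $A\ge2$, we conclude that $T=\Omega(A\tau t/\eps^2)=\tOm(\Gamma)$.

Finally let $p=0$, so that $\Gamma=\min\{m,\eps^{-2}\}$. In \eqref{realize}, take $G_i=\{b_i(y_1-\frac12)/100\}$ with signs $b_i=\pm1$. A call reveals at most one sign, and at least one call is necessary. We may therefore assume that $m$ is large.

Draw the signs independently with common mean $\gamma$ or $-\gamma$, where $\gamma=C\max\{\eps,m^{-1/2}\}\le1/2$ for a large constant $C$. With probability at least $0.95$, every $\eps$-optimal decision reveals the sign of the mean. Each inspected sign contributes $O(\gamma^2)$ to the relative entropy. Pinsker's inequality gives $T=\Omega(\gamma^{-2})=\Omega(\Gamma)$.
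\end{proof}

\section{Concluding Remarks}
Theorems~\ref{thm:upper} and~\ref{thm:lower} replace the finite convergence guarantee of \cite{LM} by the optimal number of separation problems for Lipschitz losses, up to logarithmic factors. The lower bound also explains the cost of convex variables. With enough of them, nearby values of $u$ can have their minimizers in disjoint caps. Each cap is then penalized by its own rare set of samples, which has to be found separately.

The results count oracle calls only. We do not bound the computation between calls, and we have not optimized the dependence of the constants and logarithmic powers on $p$ and $q$. The hard instances use supports of high dimension, so better bounds may hold when the dimension of $\Xi$ is small.

\begin{thebibliography}{99}\small
\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, \emph{Economical convex coverings and applications}, SIAM J. Comput., 53 (2024).
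\bibitem{BB} H. Bauer and H. S. Bear, \emph{The part metric in convex sets}, Pacific J. Math., 30 (1969).
\bibitem{BM} J. Blanchet and K. Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res., 44 (2019).
\bibitem{BF} J. W. Blankenship and J. E. Falk, \emph{Infinitely constrained optimization problems}, J. Optim. Theory Appl., 19 (1976).
\bibitem{CFS} G. Chen, S. Fattahi and S. Shafiee, \emph{Oracle-based distributionally robust optimization under optimal transport ambiguity sets}, arXiv:2608.03075, 2026.
\bibitem{Dud} R. M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory, 10 (1974).
\bibitem{Fel} V. Feldman, \emph{Generalization of ERM in stochastic convex optimization: The dimension strikes back}, NIPS, 2016.
\bibitem{GK} R. Gao and A. J. Kleywegt, \emph{Distributionally robust stochastic optimization with Wasserstein distance}, Math. Oper. Res., 48 (2023).
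\bibitem{Giles} M. B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res., 56 (2008).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{HS} S. Heinrich and E. Sindambiwe, \emph{Monte Carlo complexity of parametric integration}, J. Complexity, 15 (1999).
\bibitem{LM} F. Luo and S. Mehrotra, \emph{Decomposition algorithm for distributionally robust optimization using Wasserstein metric}, arXiv:1704.03920, 2017.
\bibitem{MT} S. Mannor and J. N. Tsitsiklis, \emph{The sample complexity of exploration in the multi-armed bandit problem}, J. Mach. Learn. Res., 5 (2004).
\bibitem{MP} S. Mehrotra and D. Papp, \emph{A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization}, SIAM J. Optim., 24 (2014).
\bibitem{EK} P. Mohajerin Esfahani and D. Kuhn, \emph{Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations}, Math. Program., 171 (2018).
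\bibitem{MB} A. Mutapcic and S. Boyd, \emph{Cutting-set methods for robust convex optimization with pessimizing oracles}, Optim. Methods Softw., 24 (2009).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{OC} A. Oustry and M. Cerulli, \emph{Convex semi-infinite programming algorithms with inexact separation oracles}, arXiv:2307.14181, 2023.
\bibitem{SND} A. Sinha, H. Namkoong and J. Duchi, \emph{Certifying some distributional robustness with principled adversarial training}, ICLR, 2018.
\bibitem{TJK} E. M. Turan, J. J\"aschke and R. Kannan, \emph{Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs}, arXiv:2303.00219, 2023.
\bibitem{Vav} S. A. Vavasis, \emph{Approximation algorithms for indefinite quadratic programming}, Math. Program., 57 (1992).
\bibitem{ZYG} L. Zhang, J. Yang and R. Gao, \emph{A short and general duality proof for Wasserstein distributionally robust optimization}, arXiv:2205.00362, 2022.
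\end{thebibliography}

\appendix
\section{Proofs and supplements for Sections~\ref{sec:reform}--\ref{sec:lower}}

\subsection*{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Write $f=f_i(u,\cdot)$ and $S=S_i(z,H)$, and make all calls with tolerance $H$. A call at $x$ gives an affine minorant $\ell$ of $f$. The set
\[
S'=\{w:\ x\pm w\in X,\ \ f(x+w)+f(x-w)\le2\ell(x)+5H\}
\]
is convex and origin-symmetric. For $w\in S'$, the inequality $f(x-w)\ge\ell(x-w)$ gives $0\le f(x+w)-\ell(x+w)\le5H$. So we need $S\subseteq E$ and $E/(2n)\subseteq S'$.

Given $w$, at most two calls either certify $w\in S'$ or separate $w$ from $S$. If one of $x\pm w$ lies outside $X$, a facet of $X$ gives the separation. Otherwise, calls at $x\pm w$ give minorants $\ell_\pm$. Every $w'\in S$ satisfies
\[
\ell_+(x+w')+\ell_-(x-w')\le2\ell(x)+3H .
\]
Either $w$ violates this linear inequality, or $w\in S'$.

Start with the ball $E$ of radius $\sqrt n$. Test its $n$ semi-axes, each divided by $2\sqrt n$. If all are certified, then $E/(2n)\subseteq S'$ by convexity and symmetry, and we stop.

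Otherwise, use coordinates in which $E$ is the unit ball. Since $S$ is symmetric, after a rotation it lies in the slab $|w_1|\le1/(2\sqrt n)$. It therefore lies in the ellipsoid $(1-1/n)|w|^2+4w_1^2\le1$. This quadratic form has determinant at least $4/e>1$. Replace $E$ by this ellipsoid and repeat.

Each replacement reduces the volume by a constant factor. Since $S$ contains the ball of radius $\min\{\eps,H/2\}$, there are $O(\log(1/(\eps H)))$ replacements.
\end{proof}

\subsection*{Properties of the complexity bound}
\begin{lemma}\label{lem:Gamma}
\emph{(a)} The function $N$ is nonincreasing in each argument. Changing its arguments by factors of at most $K\ge1$ changes it by a factor $K^{O(1)}$. Moreover, $\Gamma(m,\eps/K)\le K^{O(1)}\Gamma(m,\eps)$.

\emph{(b)} Formula \eqref{explicit} holds for $p\ge2$. For $p\le1$, $\sup_m\Gamma(m,\eps)=\eps^{-2}$.
\end{lemma}
\begin{proof}
For $t\le\tau$ we have
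\[
N(\tau,t)=\min\{\tau^{\rho-p}t^{-\rho},\ \tau^{-p-q/2}\}=\min\{t^{-p},\ \tau^{-p}(\tau/t)^{q/2},\ \tau^{-p-q/2}\}.
\]
This gives the claims on $N$. For the claim on $\Gamma$, replace a maximizer $(\tau,t)$ for $\eps/K$ by $(\max\{\tau,\eps\},\max\{t,\eps\})$.

If $p\le1$, then $\tau tN(\tau,t)\le1$, with equality at $\tau=t=1$. This proves the second claim in (b).

Let $p\ge2$. By monotonicity of $N$, it suffices to maximize $\eps^{-2}\tau tN(\tau,t)$ subject to $\tau t\le m\eps^2$. Write $\tau=t^r$ with $0\le r\le1$. The objective is then $\eps^{-2}t^{-\psi(r)}$ for some function $\psi$. The maximum is at least $\eps^{-p}\ge\eps^{-2}$, so there is a maximizer with $\psi(r)\ge0$. Decreasing $t$ with $r$ fixed preserves the constraint. Hence we may take $t=\eps$.

Put $\tau=K\eps$, where $1\le K\le\min\{m,1/\eps\}$. The objective becomes
\[
\eps^{-p}K^{1-p}\min\{K^\rho,(K\eps)^{-q/2}\}.
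\]
If $\rho\le p-1$, it is largest at $K=1$. Otherwise it increases up to $K_*=\eps^{-q/(2\rho+q)}$ and decreases afterwards. Its maximum is then $\eps^{-p}\min\{m,K_*\}^{\rho+1-p}$. Substituting $\rho=p-\frac12$ and $\rho=p$ gives \eqref{explicit}.
\end{proof}

\subsection*{Economical coverings of convex bodies}
\begin{theorem}[Arya, da Fonseca and Mount \cite{AFM}]\label{thm:AFM}
Let $K\subseteq\mathbb R^k$, $k\ge2$, be a convex body with its centroid at the origin, and let $0<\beta\le1$. Then $K$ can be covered by at most $2^{O(k)}\beta^{-(k-1)/2}$ sets $x_0+Q$, where each $Q$ is an origin-symmetric convex body and $x_0+2Q\subseteq(1+\beta)K$.
\end{theorem}
For a segment, $O(\log(2/\beta))$ intervals that shrink geometrically toward the endpoints have the same property. By working in the affine hull, every compact convex subset of $\mathbb R^{q+1}$ therefore has such a cover, relative to its centroid, with $O(\beta^{-q/2}\log(2/\beta))$ members. This is the form used in Lemma~\ref{lem:cover}.

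\end{document}
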